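# A Short Proof of Global Stability for Relaxed Logarithmic Barrier Function Based Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feller and Ebenbauer showed that linear model predictive control with relaxed logarithmic barrier functions and a suitable quadratic terminal cost is globally asymptotically stabilizing, without a terminal set. We derive this theorem from one scalar estimate along rays and a telescoping sum. The proof needs no Hessian matrix, no regularity of the value function, no comparison functions, and no Lyapunov theorem. It also gives an explicit exponential rate, even if the state weight is zero. The same argument covers their schemes with a nonrelaxed terminal set and with a dead-beat tail. An example shows that their statement for arbitrary tails requires an additional hypothesis.

## I. Introduction

A model predictive controller (MPC) minimizes a finite-horizon cost at every time step and applies the first input of the minimizer [10], [13]. Wills and Heath [14] moved the state and input constraints into this cost by means of recentered logarithmic barriers. If each logarithm is continued smoothly past its singularity [1], [7], [11], the optimization problem is solvable at every state. It is then natural to ask whether the controller stabilizes the system from every state as well.

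Feller and Ebenbauer answered this question in [5]. Their central result is that no terminal set is needed: a quadratic terminal cost, obtained from a modified Riccati equation, yields global asymptotic stability for every horizon [5, Theorem 5]. The simplest earlier proof known to us is theirs, in the condensed form of [6, Section II.B]. It bounds the barrier from above through its Hessian, shows that the value function decreases, confines the cost between two comparison functions, and applies Lyapunov's theorem. The third step needs an argument, because the state weight is only semidefinite. Later analyses by multipliers [12] and by contraction theory [15] address robust and incremental stability, subject to further matrix inequalities.

In this paper, we restrict the barrier to a ray from the origin. Its second derivative is then a sum of nonnegative scalars, one for each constraint. The relaxation bounds every term from above, and the single constraint through which the ray leaves the polytope bounds the sum from below. This gives an inequality of the form
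$$
\sum_{k\ge0}\|x(k)\|^2\le \mathrm{const}\cdot\|x(0)\|^2 ,
$$
which contains both stability and convergence. The only other ingredient is the classical monotonicity of the optimal cost in the horizon [3], [10], [13], whose two-line proof we include.

The complete proof consists of Lemma 1 in Section III and Theorem 1 in Section IV.A. Sections IV.B and V treat the other two global results of [5]. All theorem numbers of [5] refer to the arXiv version of March 2015.

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_M^2=x^\top Mx$. The $i$-th row of a matrix $C$ is $C^i$, the $i$-th entry of a vector $d$ is $d^i$, and $\mathbf 1$ is the vector of ones. For a gain $K$ we set $A_K=A+BK$.

## II. Problem Setup

Consider the system
$$
x(k+1)=Ax(k)+Bu(k),\qquad x(k)\in\mathbb R^n,\quad u(k)\in\mathbb R^m, \tag{1}
$$
with $(A,B)$ stabilizable. The constraint sets $\mathcal X=\{x: C_{\rm x}x\le d_{\rm x}\}$ and $\mathcal U=\{u: C_{\rm u}u\le d_{\rm u}\}$ are bounded, and all entries of $d_{\rm x}$ and $d_{\rm u}$ are positive.

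For a relaxation parameter $\delta>0$, let
$$
b(z)=\begin{cases}-\ln z, & z>\delta,\\[2pt] \frac12\Big[\big(\frac{z-2\delta}{\delta}\big)^2-1\Big]-\ln\delta, & z\le\delta .\end{cases} \tag{2}
$$
The two branches agree to second order at $\delta$. Hence $b$ is twice continuously differentiable, with
$$
b''(z)=\max\{z,\delta\}^{-2}. \tag{3}
$$

**Definition 1.** Let $\mathcal P=\{\xi: C\xi\le d\}$ be bounded, with all $d^i>0$. A *recentered relaxed barrier* for $\mathcal P$ is a function
$$
\hat B(\xi)=\sum_i(1+w^i)\,b(d^i-C^i\xi)+a(\xi), \tag{4}
$$
with $w^i\ge0$ and $a$ affine, such that $\hat B(0)=0$ and $\nabla\hat B(0)=0$. We associate with it
$$
M=\frac{1}{2\delta^2}\,C^\top\operatorname{diag}(\mathbf 1+w)\,C,\qquad D^i=\max\{d^i,\delta\},\qquad r=\max\{\|\eta\|: C\eta\le D\}.
$$

The number $r$ is finite, since $\{\eta:C\eta\le D\}$ lies in a multiple of $\mathcal P$. In the usual case $\delta\le\min_i d^i$, this set is $\mathcal P$ itself. Definition 1 includes both types of barrier admitted in [5]: gradient recentering, where $w=0$, and weight recentering, where $a$ is constant.

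Fix such barriers $\hat B_{\rm x}$ and $\hat B_{\rm u}$ for $\mathcal X$ and $\mathcal U$, with associated data $M_{\rm x},r_{\rm x}$ and $M_{\rm u},r_{\rm u}$. Given $Q\succeq0$, $R\succ0$, and $\varepsilon>0$, the stage cost is
$$
\hat\ell(x,u)=\|x\|_Q^2+\|u\|_R^2+\varepsilon\hat B_{\rm x}(x)+\varepsilon\hat B_{\rm u}(u).
$$
For a terminal cost $F$ and a horizon $j\ge0$, put
$$
V_j(x)=\inf_{u_0,\dots,u_{j-1}}\ \sum_{l=0}^{j-1}\hat\ell(x_l,u_l)+F(x_j),\qquad x_0=x,\quad x_{l+1}=Ax_l+Bu_l . \tag{5}
$$
In particular, $V_0=F$. The MPC feedback with horizon $N\ge1$ applies the first element of a minimizer of (5) for $j=N$ and $x=x(k)$.

## III. Preliminary Results

**Lemma 1.** *Every recentered relaxed barrier satisfies*
$$
\frac{\|\xi\|^2}{2r^2}\ \le\ \hat B(\xi)\ \le\ \|\xi\|_M^2\qquad\text{for all }\xi .
$$

*Proof.* Fix $\xi\neq0$ and let $g(s)=\hat B(s\xi)$ for $s\ge0$. Then $g(0)=g'(0)=0$, and by (3),
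$$
g''(s)=\sum_i\frac{(1+w^i)\,(C^i\xi)^2}{\max\{d^i-sC^i\xi,\ \delta\}^2}. \tag{6}
$$
All denominators are at least $\delta^2$, so $g''\le2\|\xi\|_M^2$.

The ray through $\xi$ leaves $\{\eta: C\eta\le D\}$ at a point $t\xi$ with $0<t\le r/\|\xi\|$, and there $tC^j\xi=D^j$ for some $j$. Since $C^j\xi>0$, the $j$-th denominator is at most $(D^j)^2$ for every $s\ge0$. This term alone gives $g''\ge t^{-2}\ge\|\xi\|^2/r^2$.

Integrating both bounds twice on $[0,1]$ proves the claim. ∎

**Remark 1.** The upper bound is due to [5, Lemma 3]. The closest result to the lower bound that we know is [12, Lemma V.2], whose proof bounds the Hessian from below at points of the constraint set. Such a matrix bound can fail outside that set. For the triangle $\{(y,z): y\le1,\ |z|\le1+y\}$ with $w=0$ and $\delta\le1$, one has $\partial_z^2\hat B(y,0)=2/(1+y)^2\to0$ as $y\to\infty$. Working on rays avoids this difficulty, because only the radial curvature enters.

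## IV. Main Results

### A. Closed-Loop Stability: Quadratic Terminal Cost

**Assumption 1.** The terminal cost is $F(x)=\|x\|_P^2$, where $P\succ0$ satisfies, for some gain $K$,
$$
P\succeq A_K^\top PA_K+K^\top(R+\varepsilon M_{\rm u})K+Q+\varepsilon M_{\rm x}. \tag{7}
$$

The modified Riccati equation of [5] is (7) with equality and with $K=-(R+\varepsilon M_{\rm u}+B^\top PB)^{-1}B^\top PA$. The following statement therefore contains [5, Theorem 5].

**Theorem 1.** *Let Assumption 1 hold, and let $N\ge1$ and $\varepsilon,\delta>0$ be arbitrary. Then the MPC feedback is defined on all of $\mathbb R^n$ and renders the origin of (1) globally asymptotically stable. More precisely, with $c=\varepsilon/(2r_{\rm x}^2)$ and $p=\lambda_{\max}(P)$,*
$$
\|x(k)\|^2\le\frac pc\Big(1-\frac cp\Big)^k\|x(0)\|^2\qquad\text{for all }x(0)\in\mathbb R^n,\ k\ge0. \tag{8}
$$

*Proof.* The cost in (5) is continuous and strongly convex in the inputs, so it has a unique minimizer. Lemma 1 and (7) give, for all $x$ and $u$,
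$$
\hat\ell(x,u)\ge c\|x\|^2,\qquad \hat\ell(x,Kx)+F(A_Kx)\le F(x). \tag{9}
$$
By the second inequality, appending $Kx_j$ to an input sequence of length $j$ does not raise its cost. Thus $0\le V_N\le V_{N-1}\le\dots\le V_0=F$. Splitting off the first stage of the optimal sequence at $x(k)$, we obtain
$$
V_N(x(k))\ \ge\ \hat\ell(x(k),u(k))+V_{N-1}(x(k+1))\ \ge\ c\|x(k)\|^2+V_N(x(k+1)). \tag{10}
$$
Summation yields
$$
c\sum_{k\ge0}\|x(k)\|^2\ \le\ V_N(x(0))\ \le\ F(x(0)). \tag{11}
$$
Hence $x(k)\to0$ and $\sup_k\|x(k)\|^2\le(p/c)\|x(0)\|^2$, which is global asymptotic stability.

For the rate, note that $c\|x\|^2\le V_N(x)\le p\|x\|^2$. So (10) gives $V_N(x(k+1))\le(1-c/p)V_N(x(k))$, and (8) follows. ∎

**Remark 2.** The step from (9) to (10) is standard [13, Proposition 2.18] and corresponds to the shifted input sequence in [5]; see [8] for its exact scope. The simplification lies in the remaining steps, which Table I compares. In [5], definiteness and radial unboundedness are attributed to the design of the barriers without a separate proof. In [6] they take the form of Lemma 1(i), which is proved in an appendix. Here they come from one term of (6).

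**Table I.** *Ingredients of the two proofs.*

| Task | Proof in [5], [6] | Present proof |
|---|---|---|
| Upper bound on the barrier | Taylor's theorem and a matrix bound on the Hessian | all terms of (6) |
| Definiteness and growth of the cost | separate step, with $\mathcal K_\infty$ bounds | one term of (6) |
| Decrease | shifted input sequence | the same idea, as (10) |
| Stability and convergence | Lyapunov's theorem | read off from (11) |
| Conclusion | asymptotic stability | exponential stability, uniformly in $N$ |

### B. Closed-Loop Stability: Other Terminal Costs

The other two global schemes of [5] allow the second branch of (2) to be replaced by
$$
\frac{\nu-1}{\nu}\Big[\Big(\frac{z-\nu\delta}{(\nu-1)\delta}\Big)^{\nu}-1\Big]-\ln\delta\quad(\nu\ge2\text{ even})\qquad\text{or}\qquad e^{1-z/\delta}-1-\ln\delta .
$$
We admit these choices from now on. Both agree with $-\ln z$ to second order at $\delta$. With $y=1-z/\delta\ge0$, the quantity $\delta^2b''(z)$ equals $(1+\frac{y}{\nu-1})^{\nu-2}$ or $e^y$, and so it lies in $[1,e^y]$. This has two consequences.

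* Equations (3) and (6) hold with "$\ge$". The lower bound of Lemma 1 therefore persists, and so does $\hat\ell(x,u)\ge c\|x\|^2$.
* For $0<z\le\delta$ we have $e^y\le(1-y)^{-1}\le(\delta/z)^2$, so $b''(z)\le z^{-2}$. Integrating twice from $\delta$ gives $b(z)\le-\ln z$ for all $z>0$.

**Corollary 1.** *Let $F:\mathbb R^n\to[0,\infty]$ be lower semicontinuous, and continuous at the origin with $F(0)=0$. Suppose that $V_N$ is finite everywhere, and that for each $x$ with $F(x)<\infty$ there is an input $\kappa(x)$ with*
$$
\hat\ell(x,\kappa(x))+F(Ax+B\kappa(x))\le F(x). \tag{12}
$$
*Then the MPC feedback renders the origin globally asymptotically stable.*

*Proof.* The cost is lower semicontinuous and at least $\sum_l\|u_l\|_R^2$, so minimizers exist. The derivation of (11) applies with $\kappa(x)$ in place of $Kx$. In (11), finiteness of $V_N(x(0))$ gives convergence, and continuity of $F$ at the origin gives stability. ∎

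*B1) Nonrelaxed terminal set.* In [5, Theorem 3], $(A,B)$ is controllable and $N\ge n$. A compact convex set $\mathcal X_f$ contains the origin in its interior $\mathcal X_f^\circ$. It carries a continuous barrier $B_{\rm f}:\mathcal X_f^\circ\to[0,\infty)$ that vanishes at $0$ and tends to infinity at the boundary. Let $B_{\rm x}$ and $B_{\rm u}$ denote (4) with $-\ln$ in place of $b$. The hypotheses provide $K$, $M_f\succeq0$, and $P\succ0$ with
$$
P=A_K^\top PA_K+K^\top RK+Q+\varepsilon M_f ,
$$
such that $A_K$ maps $\mathcal X_f^\circ$ into itself and, on this set,
$$
B_{\rm x}(x)+B_{\rm u}(Kx)\le\|x\|_{M_f}^2,\qquad B_{\rm f}(A_Kx)\le B_{\rm f}(x).
$$
The terminal cost is $F(x)=\|x\|_P^2+\varepsilon B_{\rm f}(x)$ on $\mathcal X_f^\circ$ and $+\infty$ elsewhere.

Since $b\le-\ln$, the three displayed relations add up to (12) with $\kappa(x)=Kx$. Every state can be steered to $x_N=0$, so $V_N$ is finite. Corollary 1 thus proves [5, Theorem 3].

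*B2) Tail sequences.* In [5, Theorem 4], inputs $v_0(x),\dots,v_{T-1}(x)$ with $T\ge n$ steer $z_0(x)=x$ through the states $z_l(x)$ to $z_T(x)=0$. These inputs all vanish if and only if $x=0$. The terminal cost is
$$
F(x)=\sum_{l=0}^{T-1}\hat\ell(z_l(x),v_l(x)). \tag{13}
$$
Suppose in addition that the $v_l$ are continuous and that, with $v_T:=0$,
$$
v_l(z_1(x))=v_{l+1}(x),\qquad l=0,\dots,T-1. \tag{14}
$$
This is the sequential consistency known from rollout algorithms [2]. It implies $z_l(z_1(x))=z_{l+1}(x)$, and hence $F(x)=\hat\ell(x,v_0(x))+F(z_1(x))$. Corollary 1 now gives global asymptotic stability. This covers the dead-beat design of [5], in which $v_l(x)=KA_K^lx$ and $A_K$ is nilpotent.

Condition (14) is not among the hypotheses of [5, Theorem 4], but the proof given there uses it when it evaluates $F$ on the shifted tail. The next section shows that the theorem is false without some such condition. The finite-horizon LQR tail proposed in [5] need not satisfy (14), and we make no claim about it. Other sufficient conditions for finite-tail costs are given in [9].

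## V. Example

In this section, subscripts on $x$ denote components. Let
$$
x^+=(x_2,\,u),\qquad \mathcal X=[-1,1]^2,\qquad \mathcal U=[-1,1],\qquad Q=I,\quad R=1,\quad N=1 .
$$
Take any $\varepsilon>0$, any $\delta\in(0,1]$, and any of the relaxations above. By symmetry, the barriers with $w=0$ and $a=0$ are recentered, and
$$
\hat\ell(x,u)=h(x_1)+h(x_2)+h(u),\qquad h(t)=t^2+\varepsilon\big(b(1-t)+b(1+t)\big).
$$
The function $h$ is even and strictly convex.

Choose $T=4$ and the linear tail
$$
(v_0,v_1,v_2,v_3)=(x_2-4x_1,\ x_1,\ 0,\ 0).
$$
It vanishes only for $x=0$, and it produces the states $(x_1,x_2)$, $(x_2,v_0)$, $(v_0,v_1)$, $(v_1,0)$, $(0,0)$. All hypotheses of [5, Theorem 4] are therefore met. From (13),
$$
F(x)=4h(x_1)+2h(x_2)+3h(x_2-4x_1),
$$
and the controller minimizes
$$
\hat\ell(x,u)+F(x_2,u)=h(x_1)+5h(x_2)+3\big[h(u)+h(u-4x_2)\big].
$$
The bracket is strictly convex in $u$ and symmetric about $u=2x_2$, which is thus its minimizer. The closed loop obeys $x_2(k)=2^kx_2(0)$ and is unstable.

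As is familiar from linear quadratic receding horizon control [3], [4], a large terminal cost does not guarantee stability in the absence of monotonicity. The example does not affect Theorems 3 and 5 of [5].

## VI. Conclusion

Along every ray from the origin, the curvature of a quadratically relaxed barrier lies between two positive constants. Combined with the classical monotonicity in the horizon, this fact proves the terminal set free stability theorem of Feller and Ebenbauer under its original hypotheses and adds an exponential rate. The lower curvature bound also suffices for the schemes with a nonrelaxed terminal set or a consistent tail. Whether the LQR based tail of [5] is always stabilizing is not decided here.
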